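# Randomly shifted smooth sample average approximation of Clarke stationary points in nonsmooth stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Zhang (Math. Program. 119:371–401, 2009) showed that, for a gradient consistent smoothing, stationary points of smoothed sample average approximations accumulate at weak stationary points of a nonsmooth stochastic program. Such points need not be stationary for the expected objective. We evaluate each scenario at an independently shifted decision vector and obtain Clarke stationary accumulation points w.p.1. Suppose the smoothed gradients are integrably bounded, and Hölder continuous with a constant polynomial in the inverse smoothing parameter. It then suffices that the smoothing parameter $\epsilon_N$ and the shift radius $\delta_N\to0$ satisfy $\epsilon_N=o(\delta_N)$ and $\ln(1/\epsilon_N)=o(N)$. No gradient consistency, Clarke regularity or definability is needed. Both conditions are necessary for this class, for any shifts that are independent of the sample. For the usual smoothings of finite compositions of $C^1$ functions and max-functions, $\epsilon_N$ may tend to zero arbitrarily fast. Under uniform bounds on the data we also prove a finite sample error bound, which is optimal up to a universal factor when the smoothness constant is sufficiently large.

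**Keywords** Smoothing method · Sample average approximation · Clarke stationary points · Random shifts · Error bound

**Mathematics Subject Classification** 90C15 · 49J52 · 65K05

## 1 Introduction

We study the stochastic program

$$\min\ F(x):=\mathbb E[f(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^m$ is nonempty and closed, $\xi$ is a random vector with values in $\Xi\subset\mathbb R^k$, and $f$ is measurable in $\xi$ and locally Lipschitz in $x$. A point $x\in\mathcal X$ is *Clarke stationary* if

$$0\in\partial F(x)+\mathcal N_{\mathcal X}(x). \tag{1.2}$$

A convenient way to treat (1.1) is to replace $f$ by a smoothing $\hat f(x,\xi,\epsilon_N)$ and the expectation by an average over an i.i.d. sample $\xi^1,\dots,\xi^N$. A smooth solver then returns a stationary point of this sample average approximation (SAA). Xu and Zhang [23, Theorem 4.4] analyzed this method when $\epsilon_N\to0$, the smoothed gradients are integrably bounded, and the smoothing is gradient consistent. They proved that with probability one (w.p.1) the accumulation points satisfy

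$$0\in\mathbb E[\partial_x f(x,\xi)]+\mathcal N_{\mathcal X}(x). \tag{1.3}$$

This *weak* stationarity agrees with (1.2) for Clarke regular integrands. In general it can hold at an interior point where $F$ is smooth and $\nabla F\ne0$. Kinks of different scenarios may cancel in $F$, but they do not cancel in the set-valued expectation.

The laws of large numbers for set-valued mappings in [11,20] also lead to conditions of the weak type. Stronger conclusions are known under structural assumptions. Davis and Drusvyatskiy [6] and Ruan [19] treat weakly convex integrands. Qi et al. [15] treat directional stationarity for a structured piecewise class, and Burke, Chen and Sun [4] approximate Clarke subgradients of expectations of composite max integrands by smoothing. Tian and Royset [22] prove consistency of Clarke and limiting stationary points of the *unsmoothed* SAA under a separability or definability assumption. They also show [21] that, for general Lipschitz integrands, even local minimizers of the SAA can converge to a nonstationary point. Smoothing adds a second obstacle: it can produce the same failure for a piecewise linear integrand with two scenarios (Theorem 5.1 below).

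We remove both obstacles by one change to the method. Draw $u^1,u^2,\dots$ uniformly from the unit ball, independently of each other and of the sample, and solve

$$\min\ \hat F_N(x):=\frac1N\sum_{i=1}^N\hat f(x+\delta_Nu^i,\xi^i,\epsilon_N)\quad\text{s.t.}\quad x\in\mathcal X. \tag{1.4}$$

The shifts stay fixed during the optimization. So (1.4) is still a smooth deterministic problem with $N$ terms, and $\delta_N=0$ gives the method of [23]. Our contributions are as follows.

1. Let the smoothed gradients be integrably bounded on an open set, $\delta_N\to0$ and $\epsilon_N=o(\delta_N)$. Theorem 4.1 replaces (1.3) by (1.2) for accumulation points in that set, in each of four cases:
   - any smoothing, if $\epsilon_N$ decreases slowly enough;
   - any smoothing with a Hölder gradient whose constant is polynomial in $1/\epsilon$, if $\ln(1/\epsilon_N)=o(N)$;
   - the usual smoothings of compositions of $C^1$ functions and max-functions, for *every* $\epsilon_N\to0$, if $\ln(1/\delta_N)=o(N)$;
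   - gradient consistent smoothings of essentially smooth integrands, for *every* $\epsilon_N\to0$, if $\delta_N$ decreases slowly enough.
2. For the second class, the conditions $\epsilon_N=o(\delta_N)$ and $\ln(1/\epsilon_N)=o(N)$ are both necessary, for any shifts independent of the sample (Theorem 5.1). In particular, the conclusion is false for the unshifted method.
3. For normalized data with $\Lambda$-Lipschitz smoothed gradients, every stationary point of (1.4) has, with high probability, a Goldstein stationarity residual of order at most $\sqrt m\,\epsilon/\delta+\sqrt{m\ln\Lambda/N}$ (Theorem 4.2). No shifts independent of the sample do better, up to a universal factor and truncation at 1, when $\epsilon,\delta\le1/5$, $N\ge C_0$ and $\Lambda\ge\max(1/\epsilon,C_0m^2)$ for a universal $C_0$ (Theorem 5.2).

Averaged functions and random perturbations of the decision vector are classical tools in stochastic gradient methods; see [7,8], and [12] for the link with Goldstein's subdifferential [9]. Covering arguments for empirical gradients are also standard [13]. Kornowski, Liu and Talwar [10] consider sample bounds for Goldstein stationarity of the unsmoothed average. What we add is that one fixed shift per scenario corrects a given, possibly inconsistent, smoothing at all stationary points at once, together with the exact conditions and rate above.

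Section 2 collects notation and tools. Section 3 analyzes the shifted smoothing, and Sect. 4 proves the convergence theorem and the error bound. Section 5 shows that they are sharp. Section 6 gives two applications.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for the closed ball, $d(x,\mathcal D)$ for the distance to a set, and $p(t):=\max(t,0)$. The symbol $\partial$ denotes the Clarke generalized gradient [5]. The cone $\mathcal N_{\mathcal X}$ is the limiting normal cone [18], whose graph is closed. It contains the polar of the tangent cone, which is used in [23], and equals it when $\mathcal X$ is convex.

Throughout, $u$ is uniform on $B(0,1)$ and independent of $\xi$. All suprema of random functions below are over continuous parameters, so they are measurable.

### 2.1 Generalized gradients and ball averages

For $h$ Lipschitz near $B(x,\delta)$, put

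$$h_\delta(x):=\mathbb E[h(x+\delta u)],\qquad \partial_\delta h(x):=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial h(y).$$

The compact convex set $\partial_\delta h(x)$ is Goldstein's subdifferential. The next facts are standard; see [8,12].

**Lemma 2.1** *Let $h$ be Lipschitz near $B(x,\delta)$, and let $w$ be uniform on the unit sphere.*

(a) $\nabla h_\delta(x)=\mathbb E[\nabla h(x+\delta u)]=\frac m\delta\,\mathbb E[h(x+\delta w)w]$, *and this vector lies in $\partial_\delta h(x)$.*

(b) $\|\nabla h_\delta(x)\|\le\frac{\sqrt m}{\delta}\max_{B(x,\delta)}|h|$.

(c) *If $h$ is Lipschitz near $x^*$, $x_N\to x^*$ and $\delta_N\to0$, then $\nabla h_{\delta_N}(x_N)$ is bounded for large $N$ and its accumulation points lie in $\partial h(x^*)$.*

*Proof* The equalities in (a) follow from Rademacher's theorem, dominated convergence and the divergence theorem. The inclusion holds because $\nabla h(y)\in\partial h(y)$ almost everywhere. For a unit vector $e$ we have $\mathbb E|e^Tw|\le m^{-1/2}$, which gives (b). For (c), fix $\eta>0$. By upper semicontinuity and convexity, $\partial_{\delta_N}h(x_N)\subset\partial h(x^*)+B(0,\eta)$ for large $N$. □

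### 2.2 Inequalities for sample averages

Besides Hoeffding's inequality, we use the following results; see [3]. Here $Z_1,\dots,Z_N$ are independent, and $\sigma_1,\dots,\sigma_N$ are independent random signs, independent of the $Z_i$.

- *Symmetrization.* For uniformly bounded functions $h_{t,i}$,
$$\mathbb E\sup_t\sum_i\big(h_{t,i}(Z_i)-\mathbb Eh_{t,i}(Z_i)\big)\le2\,\mathbb E\sup_t\sum_i\sigma_ih_{t,i}(Z_i).$$
- *Contraction.* If $T\subset\mathbb R^N$ is bounded and the $\psi_i$ are 1-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_{t\in T}\sum_i\sigma_i\psi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.
- *Dudley's bound.* If $T\subset[-1,1]^N$ has covering numbers $n(r)$ in the maximum norm, then $\mathbb E\sup_{t\in T}\sum_i\sigma_it_i\le C\sqrt N\int_0^1\sqrt{\ln n(r)}\,dr$, with $C$ universal.
- *Bounded differences.* If $W=W(Z_1,\dots,Z_N)$ changes by at most $2/N$ when one argument changes, then $P(W>\mathbb EW+t)\le e^{-Nt^2/2}$.

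## 3 Smooth approximations

We use the notion of smoothing from [16,23], except that differentiability in $\epsilon$ is not needed.

**Definition 3.1** A function $\hat f:\mathbb R^m\times\Xi\times[0,1]\to\mathbb R$, measurable in $\xi$, is a *smoothing* of $f$ if for every $\xi$:

(a) $\hat f(\cdot,\xi,0)=f(\cdot,\xi)$;

(b) $\hat f(\cdot,\xi,\cdot)$ is Lipschitz near $(x,0)$ for every $x$;

(c) $\nabla_x\hat f(\cdot,\xi,\cdot)$ exists and is continuous on $\mathbb R^m\times(0,1]$.

It is *gradient consistent* if, for almost every $\xi$ and every $x$, all accumulation points of $\nabla_x\hat f(y,\xi,\epsilon)$ as $y\to x$ and $\epsilon\downarrow0$ lie in $\partial_xf(x,\xi)$.

*Example 3.1* Call $f$ *max-composite* if for each $\xi$ there are an integer $q$ and $C^1$ functions $\psi_1,\dots,\psi_{q+1}$, all depending on $\xi$, such that

$$z_j=p\big(\psi_j(x,z_1,\dots,z_{j-1})\big)\quad(1\le j\le q),\qquad f(x,\xi)=\psi_{q+1}(x,z_1,\dots,z_q).$$

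This covers nested maxima, minima and absolute values with arbitrary signs.

Let $\varrho\in C^1(\mathbb R)$ be such that $\varrho'(t)\to0$ as $t\to-\infty$, $\varrho'(t)\to1$ as $t\to+\infty$, and $\varrho(t)-t\varrho'(t)$ is bounded. Then $\epsilon\varrho(t/\epsilon)$ has bounded partial derivatives and tends to $p(t)$ as $\epsilon\downarrow0$. Substituting it for every $p$ gives a function with properties (a)–(c). We assume it is measurable in $\xi$ and call it an *elementary smoothing*. It need not be gradient consistent.

Both smoothings of $p$ used in [23] have this form. Peng's [14] has $\varrho(t)=\ln(1+e^t)$. That of Alexander, Coleman and Li [1] has

$$\varrho(t)=(t+1)^2/4\ \text{ for }|t|\le1,\qquad\varrho(t)=p(t)\ \text{ otherwise}. \tag{3.1}$$

Our first assumption is [23, Assumption 4.1]. We impose it on an open set because shifted points may leave $\mathcal X$.

**Assumption 3.1** *$U\subset\mathbb R^m$ is bounded and open, and $f(x,\cdot)$ is integrable for $x\in U$. The function $\hat f$ is a smoothing of $f$, and there is an integrable $\kappa:\Xi\to[0,\infty)$ with $\|\nabla_x\hat f(x,\xi,\epsilon)\|\le\kappa(\xi)$ on $U\times\Xi\times(0,1]$.*

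Letting $\epsilon\downarrow0$ shows that $f(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on convex subsets of $U$. Hence $F$ is locally Lipschitz on $U$.

We consider parameters $\epsilon_N\in(0,1]$ and $\delta_N>0$ with

$$\delta_N\to0,\qquad\epsilon_N/\delta_N\to0, \tag{3.2}$$

and write

$$g_N(y,\xi):=\nabla_x\hat f(y,\xi,\epsilon_N),\qquad G_N(x):=\mathbb E[g_N(x+\delta_Nu,\xi)].$$

The shift turns closeness of function values into closeness of mean gradients. This is why gradient consistency can be dropped.

**Proposition 3.1** *Under Assumption 3.1 and (3.2), $G_N-\nabla F_{\delta_N}\to0$ uniformly on every compact set $\mathcal C\subset U$.*

*Proof* Let $\mathcal C'\subset U$ be a compact neighborhood of $\mathcal C$. Take $N$ so large that $\mathcal C+B(0,\delta_N)$ lies in its interior, and put

$$e_N(\xi):=\max_{y\in\mathcal C'}|\hat f(y,\xi,\epsilon_N)-f(y,\xi)|.$$

By Definition 3.1(b) and compactness, $e_N(\xi)=O(\epsilon_N)$ for each $\xi$. The sphere formula in Lemma 2.1(a) and Fubini's theorem give $\nabla F_\delta(x)=\mathbb E[\nabla (f(\cdot,\xi))_\delta(x)]$. Applying Lemma 2.1(a) and (b) to $\hat f(\cdot,\xi,\epsilon_N)-f(\cdot,\xi)$, we obtain

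$$\sup_{x\in\mathcal C}\|G_N(x)-\nabla F_{\delta_N}(x)\|\le\mathbb E\min\{2\kappa(\xi),\ \sqrt m\,e_N(\xi)/\delta_N\}.$$

The right side tends to zero by dominated convergence. □

To control the sampling error we need one further condition. Following [2], we call $f$ *essentially smooth* if, for almost every $\xi$, the set $\partial_xf(y,\xi)$ is a singleton for Lebesgue almost every $y\in U$. Differences of Clarke regular functions have this property, and so do semialgebraic locally Lipschitz functions.

**Assumption 3.2** *At least one of the following holds.*

(C1) *$\epsilon_N\ge\bar\epsilon_N$ for large $N$.*

(C2) *$\ln(1/\epsilon_N)=o(N)$, and for almost every $\xi$ there are $L,a,\gamma>0$, which may depend on $\xi$ in any way, such that*

$$\|\nabla_x\hat f(y,\xi,\epsilon)-\nabla_x\hat f(y',\xi,\epsilon)\|\le L\epsilon^{-a}\|y-y'\|^\gamma\qquad(y,y'\in U,\ 0<\epsilon\le1). \tag{3.3}$$

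(C3) *$\ln(1/\delta_N)=o(N)$, and $\hat f$ is an elementary smoothing of a max-composite integrand.*

(C4) *$\delta_N\ge\bar\delta_N$ for large $N$, $f$ is essentially smooth, and $\hat f$ is gradient consistent.*

Here $\bar\epsilon_N\to0$ and $\bar\delta_N\to0$ are thresholds constructed in the proof of Theorem 3.1. They depend on $\hat f$, $U$ and the law of $\xi$, and $\bar\delta_N$ also depends on $\{\epsilon_N\}$.

For (C3) we show that, on the scale of the shifts, an elementary smoothing looks piecewise affine.

**Lemma 3.1** *Let $\hat f$ be an elementary smoothing, fix $\xi$, and suppose that $x_N\to\bar x$ and (3.2) holds. Then there are a subsequence and a finite union $H$ of hyperplanes such that $v\mapsto g_N(x_N+\delta_Nv,\xi)$ converges locally uniformly on $\mathbb R^m\setminus H$ to a locally constant function.*

*Proof* Say that a sequence of $C^1$ functions $h_N$ *stabilizes* if the maps $v\mapsto\nabla h_N(x_N+\delta_Nv)$ are uniformly bounded on bounded sets and converge in the manner stated. Let $z_{j,N}(x)$ be the smoothed intermediate variables. Then $z_{j,N}(x_N+\delta_Nv)\to z_j(\bar x)$ uniformly for bounded $v$.

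Suppose $z_{1,N},\dots,z_{j-1,N}$ stabilize, which is vacuous for $j=1$. By the chain rule and the continuity of $\nabla\psi_j$, the functions $a_N:=\psi_j(\cdot,z_{1,N},\dots,z_{j-1,N})$ stabilize, with some exceptional set $H$. If $j=q+1$ we are done. Otherwise put

$$c_N:=a_N(x_N)/\delta_N,\qquad A_N(v):=\big(a_N(x_N+\delta_Nv)-a_N(x_N)\big)/\delta_N.$$

Along a subsequence, $c_N\to c\in[-\infty,\infty]$ and, by the Arzelà–Ascoli theorem, $A_N\to A$ locally uniformly. On each of the finitely many components $D$ of $\mathbb R^m\setminus H$, the gradients $\nabla A_N$ converge locally uniformly to a constant $\gamma_D$. So $A$ is affine on $D$ with gradient $\gamma_D$. Moreover,

$$\nabla z_{j,N}(x_N+\delta_Nv)=\varrho'\Big(\frac{\delta_N}{\epsilon_N}\big(c_N+A_N(v)\big)\Big)\nabla A_N(v).$$

If $\gamma_D=0$, this tends to zero locally uniformly on $D$, because $\varrho'$ is bounded. If $\gamma_D\ne0$, the set $\{v\in D:c+A(v)=0\}$ is contained in a hyperplane. Off that hyperplane the argument of $\varrho'$ tends to $\pm\infty$ locally uniformly, so the limit is $\gamma_D$ or $0$ according to the sign of $c+A(v)$. After adding these hyperplanes to $H$, we see that $z_{j,N}$ stabilizes. This completes the induction. □

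Given radii $r_N>0$, define the oscillation

$$\omega_N(y,\xi):=\max_{y'\in B(y,r_N)}\|g_N(y',\xi)-g_N(y,\xi)\|.$$

It is at most $2\kappa(\xi)$ whenever $B(y,r_N)\subset U$.

**Theorem 3.1** *Under Assumptions 3.1 and 3.2 and (3.2), there are radii $r_N\to0$ with $\ln(1/r_N)=o(N)$ such that, for every compact $\mathcal C\subset U$,*

$$\sup_{x\in\mathcal C}\mathbb E[\omega_N(x+\delta_Nu,\xi)]\to0. \tag{3.4}$$

*Proof* *Case (C1).* Take $r_N=1/N$ and put

$$b_{j,N}:=\mathbb E\sup\|\nabla_x\hat f(y,\xi,\epsilon)-\nabla_x\hat f(y',\xi,\epsilon)\|,$$

where the supremum is over $y,y'\in U$ with $\|y-y'\|\le1/N$ and over $\epsilon\in[1/j,1]$. For fixed $j$, uniform continuity on $\overline U\times[1/j,1]$ and dominated convergence give $b_{j,N}\to0$. Choose $j_N\to\infty$ with $b_{j_N,N}\to0$, and set $\bar\epsilon_N:=1/j_N$. For large $N$, the left side of (3.4) is at most $b_{j_N,N}$.

*Case (C2).* Put $l_N:=1+\ln(1/\epsilon_N)$ and $r_N:=\exp(-\sqrt{Nl_N})$. Since $l_N=o(N)$, we have $\ln(1/r_N)=o(N)$, and $\epsilon_N^{-a}r_N^\gamma\to0$ for all $a,\gamma>0$. Hence, for almost every $\xi$, $\omega_N(\cdot,\xi)\to0$ uniformly on compact subsets of $U$. Dominated convergence gives (3.4).

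*Case (C3).* Take $r_N=\delta_N/N$. By dominated convergence it suffices to show, for fixed $\xi$, that

$$\sup_{x\in\mathcal C}\mathbb E_u[\omega_N(x+\delta_Nu,\xi)]\to0.$$

If this fails, there are a subsequence and points $x_N\to\bar x$ in $\mathcal C$ at which the expectation stays above some $\eta>0$. Pass to the further subsequence given by Lemma 3.1. For $v\notin H$, the balls $B(v,1/N)$ eventually lie in a fixed ball on which the rescaled gradients converge uniformly to a constant. Thus $\omega_N(x_N+\delta_Nv,\xi)\to0$. Since $H$ is a null set, bounded convergence gives a contradiction.

*Case (C4).* Take $r_N=1/N$ and $U_N:=\{y:B(y,r_N)\subset U\}$. If $y\in U$ and $\partial_xf(y,\xi)$ is a singleton, then boundedness and gradient consistency imply $\omega_N(y,\xi)\to0$. Hence

$$I_N:=\mathbb E\int_{U_N}\omega_N(y,\xi)\,dy\to0.$$

Set $\bar\delta_N:=I_N^{1/(2m)}$. For large $N$, the left side of (3.4) is at most

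$$\frac{I_N}{\delta_N^m\operatorname{vol}B(0,1)}\le\frac{\sqrt{I_N}}{\operatorname{vol}B(0,1)}\to0.\qquad\square$$

## 4 Convergence of SAA stationary points

We first prove a uniform law of large numbers for the gradients in (1.4). Although the summands change with $N$, the first moment of $\kappa$ is enough.

**Lemma 4.1** *Under Assumptions 3.1 and 3.2 and (3.2), for every compact $\mathcal C\subset U$,*

$$\sup_{x\in\mathcal C}\|\nabla\hat F_N(x)-G_N(x)\|\to0\quad\text{w.p.1}.$$

*Proof* Take $r_N$ from Theorem 3.1. Let $T_N\subset\mathcal C$ be an $r_N$-net with $O(r_N^{-m})$ points, so that $\ln|T_N|=o(N)$. We claim that any measurable real functions $h_{N,t}(\xi,u)$ with $|h_{N,t}|\le2\kappa(\xi)$ satisfy

$$\max_{t\in T_N}\Big|\frac1N\sum_{i=1}^Nh_{N,t}(\xi^i,u^i)-\mathbb Eh_{N,t}\Big|\to0\quad\text{w.p.1}. \tag{4.1}$$

Fix $K,\eta>0$. For the functions $h_{N,t}\mathbf 1_{\{\kappa\le K\}}$, Hoeffding's inequality shows that the maximum exceeds $\eta$ with probability at most $2|T_N|e^{-N\eta^2/(8K^2)}$. This is summable in $N$. For the functions $h_{N,t}\mathbf 1_{\{\kappa>K\}}$, the maximum is at most

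$$\frac2N\sum_{i=1}^N\kappa(\xi^i)\mathbf 1_{\{\kappa(\xi^i)>K\}}+2\,\mathbb E[\kappa\mathbf 1_{\{\kappa>K\}}].$$

By the Borel–Cantelli lemma and the strong law, the upper limit in (4.1) is w.p.1 at most $\eta+4\mathbb E[\kappa\mathbf 1_{\{\kappa>K\}}]$. Letting $\eta\to0$ and $K\to\infty$ along sequences proves the claim.

If $x\in\mathcal C$, $t\in T_N$ and $\|x-t\|\le r_N$, then

$$\|\nabla\hat F_N(x)-G_N(x)\|\le\|\nabla\hat F_N(t)-G_N(t)\|+\frac1N\sum_{i=1}^N\omega_N(t+\delta_Nu^i,\xi^i)+\mathbb E[\omega_N(t+\delta_Nu,\xi)].$$

For large $N$, apply (4.1) to the coordinates of $g_N(t+\delta_Nu,\xi)$ and to $\omega_N(t+\delta_Nu,\xi)$. Together with (3.4), this shows that all three terms tend to zero uniformly in $t$. □

We can now state the main result. It allows (1.4) to be solved inexactly.

**Theorem 4.1** *Let Assumption 3.1 hold, let $\delta_N\to0$ and $\epsilon_N/\delta_N\to0$, and suppose that one of (C1)–(C4) holds. Then w.p.1 both of the following are true.*

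(i) *$\nabla\hat F_N-\nabla F_{\delta_N}\to0$ uniformly on every compact subset of $U$.*

(ii) *Whenever, along some subsequence, $x_N\in\mathcal X$, $x_N\to x^*\in U$ and*

$$d\big(0,\nabla\hat F_N(x_N)+\mathcal N_{\mathcal X}(x_N)\big)\to0,$$

*the limit is Clarke stationary:*

$$0\in\partial\,\mathbb E[f(\cdot,\xi)](x^*)+\mathcal N_{\mathcal X}(x^*).$$

*Proof* Part (i) follows from Proposition 3.1 and Lemma 4.1, applied to a countable compact exhaustion of $U$.

For (ii), choose $n_N\in\mathcal N_{\mathcal X}(x_N)$ with $\nabla\hat F_N(x_N)+n_N\to0$. By (i), $\nabla F_{\delta_N}(x_N)+n_N\to0$. By Lemma 2.1(c), $\nabla F_{\delta_N}(x_N)$ converges along a further subsequence to some $\zeta\in\partial F(x^*)$. Then $n_N\to-\zeta$. Since the graph of $\mathcal N_{\mathcal X}$ is closed, $-\zeta\in\mathcal N_{\mathcal X}(x^*)$. □

*Remark 4.1* For any $\epsilon_N\to0$, the choice $\delta_N=\sqrt{\epsilon_N}+1/N$ meets all requirements on $\delta_N$ in cases (C1)–(C3).

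*Remark 4.2* The Clarke generalized gradient in (ii) cannot be replaced by the limiting subdifferential. Any $C^1$ functions converging uniformly to $F(x)=-|x|$ on $[-1,1]$ have stationary points tending to $0$, namely their maximizers. The limiting subdifferential of $F$ at $0$ is $\{-1,1\}$.

We turn to an error bound for fixed $N$, $\epsilon$ and $\delta$. Write $\varphi(x,\xi)$ for the smoothed integrand, so that $\hat F_N(x)=N^{-1}\sum_i\varphi(x+\delta u^i,\xi^i)$. We normalize the size of $\mathcal X$ and the Lipschitz constant.

**Assumption 4.1** *$\mathcal X\subset B(0,1)$, $f(0,\cdot)$ is integrable, $\varphi$ is measurable in $\xi$ and $C^1$ in $x$, and $\Lambda\ge2$. For every $\xi$, the following hold on $B(0,3)$: $f(\cdot,\xi)$ and $\varphi(\cdot,\xi)$ are 1-Lipschitz, $|\varphi-f|\le\epsilon$, and $\nabla_x\varphi(\cdot,\xi)$ is $\Lambda$-Lipschitz.*

**Theorem 4.2** *There is a universal constant $C_1$ with the following property. Let Assumption 4.1 hold, $\delta\in(0,1]$ and $\nu\in(0,1)$. With probability at least $1-\nu$, every $x\in\mathcal X$ satisfies*

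$$d\big(0,\partial_\delta F(x)+\mathcal N_{\mathcal X}(x)\big)\le d\big(0,\nabla\hat F_N(x)+\mathcal N_{\mathcal X}(x)\big)+\frac{\sqrt m\,\epsilon}{\delta}+C_1\sqrt{\frac{m\ln\Lambda+\ln(1/\nu)}N}. \tag{4.2}$$

*Suppose instead that $\xi^1,\dots,\xi^N$ are arbitrary scenarios, possibly dependent or deterministic, that are independent of the shifts. Then the same holds with $\epsilon+\Delta$ in place of $\epsilon$, where*

$$\Delta:=\max_{y\in B(0,2)}\Big|\frac1N\sum_{i=1}^Nf(y,\xi^i)-F(y)\Big|.$$

*Proof* In the second case we condition on the scenarios. In both cases the pairs $(\xi^i,u^i)$ are then independent. Let

$$W:=\sup_{x,e\in B(0,1)}e^T\big(\nabla\hat F_N(x)-\mathbb E\nabla\hat F_N(x)\big).$$

The functions $e^T\nabla_x\varphi(x+\delta u,\xi)$ are bounded by 1. They change by at most $\|e-e'\|+\Lambda\|x-x'\|$ when $(x,e)$ is replaced by $(x',e')$. So for $r\le1$ their covering number in the supremum norm is at most

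$$(1+4/r)^m(1+4\Lambda/r)^m\le(25\Lambda/r^2)^m.$$

Symmetrization and Dudley's bound give $\mathbb EW\le C\sqrt{m\ln\Lambda/N}$ with $C$ universal. By the bounded differences inequality, $W\le\mathbb EW+\sqrt{2\ln(1/\nu)/N}$ with probability at least $1-\nu$.

Put $\Phi:=N^{-1}\sum_i\mathbb E[\varphi(\cdot,\xi^i)]$. Then $\mathbb E\nabla\hat F_N=\nabla\Phi_\delta$. On $B(0,2)$ we have $|\Phi-F|\le\epsilon$ in the first case and $|\Phi-F|\le\epsilon+\Delta$ in the second. Lemma 2.1(b) therefore bounds $\|\nabla\hat F_N(x)-\nabla F_\delta(x)\|$ by $W+\sqrt m\,\epsilon/\delta$ and by $W+\sqrt m(\epsilon+\Delta)/\delta$, respectively. Since $\nabla F_\delta(x)\in\partial_\delta F(x)$, the result follows. □

## 5 Sharpness of the conditions and the error bound

In this section we allow *general shifts of radius $\delta_N\ge0$*. These are random vectors $v_N^1,\dots,v_N^N\in B(0,\delta_N)$ with any joint law, independent of the i.i.d. sample. They replace $\delta_Nu^1,\dots,\delta_Nu^N$ in $\hat F_N$. Deterministic shifts and zero shifts are included.

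### 5.1 Necessity of the conditions on the parameters

Let $\mathcal X=[-1,1]^m$ and $U=(-2,2)^m$, and write $x=(x_1,x')$. Our examples have the form

$$f(x,\xi)=f_0(x_1,\xi)+\|x'\|^2,\qquad\mathbb E[f_0(y,\xi)]=y, \tag{5.1}$$

with $f_0(\cdot,\xi)$ Lipschitz uniformly in $\xi$. Thus $F(x)=x_1+\|x'\|^2$, and the origin is not stationary.

One smoothing of such an integrand is the *averaging smoothing*, which replaces $f_0$ by $\frac12\int_{-1}^1f_0(y+\epsilon t,\xi)\,dt$. The derivative of this function in $y$ is $(f_0(y+\epsilon,\xi)-f_0(y-\epsilon,\xi))/(2\epsilon)$. So the averaging smoothing satisfies Assumption 3.1, and (3.3) with $a=\gamma=1$. It is gradient consistent by Lemma 2.1(c).

**Lemma 5.1** *Let $f$ be as in (5.1), let $\hat f$ be a smoothing with $|\hat f-f|\le K\epsilon$ on $U$ for a constant $K$, and let $\epsilon_N,\delta_N\to0$. Then w.p.1 the following holds. Suppose that along a subsequence there are numbers $a_N<b_N$, both tending to zero, with*

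$$\hat F_N(b_N,x')<\hat F_N(a_N,x')\quad\text{for all }x'\in[-1,1]^{m-1}.$$

*Then, along that subsequence, $\hat F_N$ has local minimizers tending to the origin.*

*Proof* The plain sample averages of $f$ are equi-Lipschitz on $\mathcal X$, so by the strong law they converge to $F$ uniformly w.p.1. They differ from $\hat F_N$ by $O(\epsilon_N+\delta_N)$.

Let $x_N$ minimize $\hat F_N$ on the box $[a_N,1]\times[-1,1]^{m-1}$. Then $F(x_N)\le F(a_N,0)+o(1)$, which forces $x_N\to0$. By hypothesis, $x_N$ is not on the face $\{x_1=a_N\}$. So for large $N$ it is interior to the box. □

The second construction below borrows from [21] the idea of placing ever finer random oscillations near one point. We use random frequencies and phases, which makes the example insensitive to shifts and Lipschitz in $\xi$.

**Theorem 5.1** *Let $\epsilon_N\in(0,1]$ and $\delta_N\ge0$ tend to zero. Suppose that at least one of the conditions*

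$$\delta_N/\epsilon_N\to\infty,\qquad\ln(1/\epsilon_N)/N\to0 \tag{5.2}$$

*fails. Then, for every $m$, there are a bounded random vector $\xi\in\mathbb R^2$, an integrand (5.1) that is locally Lipschitz in $(x,\xi)$, and a gradient consistent smoothing satisfying Assumption 3.1 and (3.3), with the following property. For any general shifts of radius $\delta_N$, w.p.1 the nonstationary point $0$ is an accumulation point of local minimizers of $\hat F_N$.*

*Proof* *Failure of the first condition.* There is $M\ge0$ with $\delta_N\le M\epsilon_N$ for infinitely many $N$. Put $R:=4M+2$. Let $\xi$ equal $(-16,1)$ or $(16R,1/R)$, each with probability $1/2$, and let

$$f_0(y,\xi):=y+\xi_1p(\xi_2y).$$

Then $\mathbb E[f_0(y,\xi)]=y$. Use the elementary smoothing (3.1). The smoothed derivative is $1+\xi_1\xi_2\varrho'(\xi_2y/\epsilon)$, from which the required properties of the smoothing follow.

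For the indices above, take $a_N=(M+1)\epsilon_N$. All shifted first coordinates then lie in $[\epsilon_N,(2M+1)\epsilon_N]$. On this interval the smoothed derivative equals $-15$ in the first scenario. In the second it is at most $1+16\varrho'(1/2)=13$. By the strong law, $\partial\hat F_N/\partial x_1\le-1+o(1)$ at $x_1=a_N$. This derivative does not depend on $x'$, so Lemma 5.1 applies with $b_N$ slightly larger than $a_N$.

*Failure of the second condition.* There is $c>0$ with $\epsilon_N\le e^{-cN}$ for infinitely many $N$. Among these indices choose an increasing sequence $N_k$, $k\ge3$, with

$$\delta_{N_k}\le2^{-k-1},\qquad e^{-cN_k/4}\le4^{-k}.$$

Put $\ell_k:=e^{-cN_k/2}\le16^{-k}$, $q:=e^{-c/4}$ and $\tau:=(1-q)/4$. Let $h$ be a 1-periodic $C^1$ function with mean zero and $h'=-2$ on $[0,q+2\tau]$. Let $\psi$ be a $C^1$ function supported in $(4,8)$ and equal to 1 on $[5,7]$. For $\xi$ uniform on $[1,2]\times[0,1]$, define

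$$f_0(y,\xi):=y+\sum_{k\ge3}\ell_k\,\psi(2^ky)\,h(\xi_1y/\ell_k+\xi_2).$$

The summands have disjoint supports, and their gradients in $(y,\xi)$ are uniformly bounded for bounded $\xi$. So $f_0$ has the required Lipschitz properties. Integration in $\xi_2$ gives $\mathbb E[f_0(y,\xi)]=y$.

Fix $k$, put $N=N_k$, and condition on the shifts. Denote their first coordinates by $t_i$. The set $J$ of integers $j$ with $2^kj\ell_k\in[11/2,6]$ has at least $2^{-k-2}/\ell_k$ elements. For $j\in J$ put

$$\theta_{ij}:=\xi_1^i(j+t_i/\ell_k)+\xi_2^i\pmod 1.$$

Each $\theta_{ij}$ is uniform and independent of $\xi_1^i$. For $j'\ne j$, the difference $\theta_{ij'}-\theta_{ij}=(j'-j)\xi_1^i$ is uniform modulo 1 and depends only on $\xi_1^i$. Hence $\theta_{ij}$ and $\theta_{ij'}$ are independent. It follows that the events

$$E_j:=\{\theta_{ij}\in[0,q]\text{ for all }i\le N\},\qquad j\in J,$$

are pairwise independent, each with probability $q^N$. By Chebyshev's inequality, the probability that none occurs is at most

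$$(|J|q^N)^{-1}\le2^{k+2}e^{-cN/4}\le2^{2-k}.$$

By the Borel–Cantelli lemma, w.p.1 some $E_j$ occurs for every large $k$.

For this $j$, put $a_N=j\ell_k$ and $b_N=(j+\tau)\ell_k$. If $y\in[a_N,b_N]$, then $2^k(y+t_i)\in[5,7]$, and the argument of $h$ in $f_0(y+t_i,\xi^i)$ lies in $[0,q+2\tau]$ modulo 1. So each function $f_0(\cdot+t_i,\xi^i)$ has derivative $1-2\xi_1^i\le-1$ on $[a_N,b_N]$. For *every* smoothing with $|\hat f-f|\le K\epsilon$, we obtain

$$\hat F_N(b_N,x')-\hat F_N(a_N,x')\le-\tau\ell_k+2K\epsilon_N\le-\tau\ell_k+2K\ell_k^2<0$$

for large $k$. Take the averaging smoothing and apply Lemma 5.1. □

Theorems 4.1 and 5.1 together give an exact criterion.

**Corollary 5.1** *Let $\epsilon_N\in(0,1]$ and $\delta_N\ge0$ tend to zero. Conclusion (ii) of Theorem 4.1 holds w.p.1 for every problem and smoothing satisfying Assumption 3.1 and (3.3) if and only if both conditions in (5.2) hold.*

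*Example 5.1* Essential smoothness cannot be omitted from (C4). Let $A\subset\mathbb R$ be open, dense and 1-periodic, with measure $1/4$ in each period. Let $\xi$ be uniform on $[0,1]$, and use (5.1) with

$$f_0(y,\xi)=\int_0^y\big(2-4\cdot\mathbf 1_A(t+\xi)\big)\,dt.$$

For each $t\in[0,1]^N$, the open set $(0,1/N)\cap\bigcap_i(A-t_i)$ contains a nondegenerate compact interval. The same interval works for all nearby $t$. By compactness and periodicity, there is $\epsilon_N\in(0,1/N)$ such that this set contains an interval $[a_N-\epsilon_N,a_N+\epsilon_N]$ for every $t\in\mathbb R^N$, with $a_N$ depending on $t$.

Let $t_i$ be $\xi^i$ plus the first coordinate of $v_N^i$. The averaging smoothing then gives $\partial\hat F_N/\partial x_1=-2$ at $x_1=a_N$. By Lemma 5.1, local minimizers of $\hat F_N$ tend to the origin w.p.1, however slowly $\delta_N\to0$.

### 5.2 Optimality of the error bound

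Under Assumption 4.1 the left side of (4.2) never exceeds 1. Apart from this truncation, both error terms in (4.2) are attained, including the logarithm.

**Theorem 5.2** *There are universal constants $c_0,C_0>0$ with the following property. Let $\mathcal X=B(0,1)$, $N\ge C_0$, $\epsilon,\delta\in(0,1/5]$ and $\Lambda\ge\max(1/\epsilon,C_0m^2)$. For any law of general shifts $v^1,\dots,v^N$ of radius $\delta$, there is a problem satisfying Assumption 4.1 such that $F$ is linear,*

$$\|\nabla F\|\ge c_0\min\Big\{1,\ \frac{\sqrt m\,\epsilon}\delta+\sqrt{\frac{m\ln\Lambda}N}\Big\},$$

*and, with probability at least $1/2$, $\hat F_N$ has a local minimizer in the interior of $\mathcal X$. At this minimizer the left side of (4.2) equals $\|\nabla F\|$.*

*Proof* It suffices to give one example for each of the two terms, truncated at 1.

*The first term.* The matrix $\mathbb E[N^{-1}\sum_iv^i(v^i)^T]$ has trace at most $\delta^2$. So there is a unit vector $e$ for which $t_i:=e^Tv^i$ satisfy $\mathbb E[N^{-1}\sum_it_i^2]\le\delta^2/m$. Put

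$$\ell:=\max(\epsilon,2\delta/\sqrt m)\le\frac25,\qquad\eta:=\frac\epsilon{8\ell}\ge\frac1{16}\min\Big(1,\frac{\sqrt m\,\epsilon}\delta\Big),$$

and define, independently of $\xi$,

$$f(x)=\eta\,e^Tx,\qquad\varphi(x)=f(x)-\frac\epsilon2\arctan(e^Tx/\ell).$$

Then $|\varphi-f|\le\epsilon$, $\|\nabla\varphi\|\le3\eta\le1$ and $\|\nabla^2\varphi\|\le\epsilon/(2\ell^2)\le\Lambda$. The function $\hat F_N$ depends only on $t=e^Tx$, and its derivative in $t$ is

$$\eta-\frac{4\eta}N\sum_{i=1}^N\frac1{1+(t+t_i)^2/\ell^2}.$$

By Markov's inequality, $N^{-1}\sum_it_i^2\le\ell^2$ with probability at least $3/4$. In that event, Jensen's inequality shows that the derivative at $t=0$ is at most $-\eta$. At $t=1$ it is at least $\eta/5$, because $(1+t_i)/\ell\ge2$. So there is a local minimizer $te$ with $0<t<1$.

*The second term.* Put

$$n:=\min(m,\lfloor N/C_0\rfloor),\qquad s:=\min\Big(\frac14,\sqrt{\frac{n\ln\Lambda}{32N}}\Big),\qquad\eta:=\frac s{30}.$$

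Since $N/n\ge C_0$ and $\Lambda\ge C_0$, we can fix $C_0\ge64^4$ so large that always

$$s\ge224\sqrt{n/N}. \tag{5.3}$$

Either $n=m$ or $n\ge N/(2C_0)$. In both cases $\eta$ is at least a universal multiple of $\min(1,\sqrt{m\ln\Lambda/N})$.

Let $\xi=(b,\theta)$ be uniform on $[-1,1]^n\times[0,2\pi]$. Put $Dx:=\Lambda(x_1,x_2/\sqrt n,\dots,x_n/\sqrt n)$ and

$$f(x,\xi)=\varphi(x,\xi)=\eta x_1+\frac1{2\Lambda}\cos(b^TDx+\theta).$$

Since $\|D^Tb\|\le\sqrt2\Lambda$, Assumption 4.1 holds. Also $F(x)=\eta x_1$.

Condition on the shifts and absorb $(b^i)^TDv^i$ into $\theta^i$ modulo $2\pi$. This does not change the law of the sample. In the variable $y=Dx$,

$$2\Lambda\hat F_N=2\eta y_1+H(y)+\text{const},\qquad H(y):=\frac1N\sum_{i=1}^N\cos\big((b^i)^Ty+\theta^i\big).$$

Let $K:=\lfloor\Lambda/(\pi m)\rfloor\ge\sqrt\Lambda$ and $J:=\{0,\dots,K-1\}^n$. If $j\in J$ and $y\in B(\pi j,1)$, then $y=Dx$ for some $x$ with $\|x\|\le\sqrt n\|y\|/\Lambda<\pi Kn/\Lambda\le1$. It therefore suffices to find a local minimizer of $2\eta y_1+H(y)$ in one of these balls.

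*Step 1: many centers have a low value.* Put $\theta_{ij}:=\pi(b^i)^Tj+\theta^i$ modulo $2\pi$. Each $\theta_{ij}$ is uniform and independent of $b^i$. For $j'\ne j$, the difference $\pi(b^i)^T(j'-j)$ is uniform modulo $2\pi$. As in the proof of Theorem 5.1, the events $E_j:=\{H(\pi j)\le-s\}$ are therefore pairwise independent.

To bound $P(E_j)$ from below, let $Q$ make $\theta_{1j},\dots,\theta_{Nj}$ independent with density $1-4s\cos\theta$ relative to the uniform law. Under $Q$ each cosine has mean $-2s$. By Chebyshev's inequality and (5.3), $Q(E_j)\ge1-1/(Ns^2)\ge1/2$. The Cauchy–Schwarz inequality gives $Q(E_j)^2\le P(E_j)(1+8s^2)^N$. Hence

$$P(E_j)\ge\tfrac14e^{-8Ns^2}\ge\tfrac14\Lambda^{-n/4}.$$

Thus $S:=\sum_{j\in J}\mathbf 1_{E_j}$ has mean $\mu\ge\Lambda^{n/4}/4\ge16$ and variance at most $\mu$. So $P(S\le\mu/2)\le1/4$.

*Step 2: most low centers lie in a well.* Fix $j$ and condition on $(\theta_{ij})_{i\le N}$. The $b^i$ remain i.i.d. uniform. The increment $H(\pi j+z)-H(\pi j)$ then has conditional mean $(\chi(z)-1)H(\pi j)$, where

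$$\chi(z)=\prod_{l=1}^n\frac{\sin z_l}{z_l}\le e^{-\|z\|^2/6}\qquad(\|z\|\le1).$$

On $E_j$, this mean is at least $s/7$ for all $z$ with $\|z\|=1$.

Let $R_j\ge0$ be the supremum over $\|z\|\le1$ of the conditional mean minus the increment. The maps $t\mapsto\cos\theta_{ij}-\cos(\theta_{ij}+t)$ are 1-Lipschitz and vanish at zero. By symmetrization and contraction, the conditional mean of $R_j$ is at most

$$2\,\mathbb E\Big\|\frac1N\sum_{i=1}^N\sigma_ib^i\Big\|\le2\sqrt{n/N}.$$

By (5.3) and Markov's inequality, $P(R_j>s/14\mid E_j)\le1/8$. Let $T$ count the indices $j$ for which $E_j$ occurs and $R_j>s/14$. Then $\mathbb ET\le\mu/8$, so $P(T\ge\mu/2)\le1/4$.

*Step 3: conclusion.* With probability at least $1/2$ we have $S>T$. Then there is $j$ such that $E_j$ occurs and $R_j\le s/14$. On the boundary of $B(\pi j,1)$, the function $2\eta y_1+H(y)$ exceeds its value at the center by at least $s/7-s/14-s/15>0$. It therefore has a local minimizer inside this ball. □

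## 6 Applications

### 6.1 Conditional value at risk

Let $g(x,\xi)$ be a loss and $\beta\in(0,1)$. Rockafellar and Uryasev [17] reduce the minimization of conditional value at risk to

$$\min_{(x,\alpha)\in\mathcal X\times\mathbb R}\ \mathbb E\Big[\alpha+\frac1{1-\beta}\,p\big(g(x,\xi)-\alpha\big)\Big]. \tag{6.1}$$

The loss in [23, Sect. 5.1] is continuously differentiable, so the integrand there is Clarke regular. Caps on losses and quantity discounts can destroy regularity, but they lead to max-composite losses.

**Proposition 6.1** *Let $g$ be max-composite, with an elementary smoothing that satisfies Assumption 3.1 on a set $U\supset\mathcal X$. Smooth the outer max-function in (6.1) in the same way. Let $\epsilon_N\to0$ be arbitrary, and shift $(x,\alpha)$ as in (1.4) with $\delta_N=\sqrt{\epsilon_N}+1/N$. Then w.p.1 every accumulation point of SAA stationary points is Clarke stationary for (6.1).*

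*Proof* The integrand of (6.1) is max-composite and integrable. Its smoothed gradient has norm at most $1+(1-\beta)^{-1}(\kappa(\xi)+1)\sup|\varrho'|$. Apply Theorem 4.1, case (C3), on $U\times(-j,j)$ for $j=1,2,\dots$ □

### 6.2 Expected value constraints

Requirements such as a bound on the expected shortage in an inventory model lead to the problem

$$\min_{x\in\mathcal X}F^0(x)\quad\text{s.t.}\quad F^j(x)\le0,\quad j=1,\dots,J,$$

where $F^j:=\mathbb E[f^j(\cdot,\xi)]$. Approximate each $F^j$ by $\hat F_N^j$ as in (1.4). A *Fritz John pair* of the approximating problem consists of a feasible point $x$ and a vector $\lambda$ in the unit simplex of $\mathbb R^{J+1}$ such that

$$\lambda_j\hat F^j_N(x)=0\quad(j\ge1),\qquad0\in\sum_{j=0}^J\lambda_j\nabla\hat F_N^j(x)+\mathcal N_{\mathcal X}(x).$$

Ball averaging is linear. As a result, the limiting condition involves the generalized gradient of the Lagrangian itself, which can be smaller than the sum of the separate generalized gradients.

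**Proposition 6.2** *Suppose each pair $(f^j,\hat f^j)$ satisfies the hypotheses of Theorem 4.1 with common $U$, $\kappa$, $\epsilon_N$ and $\delta_N$, and that $|\hat f^j-f^j|\le\kappa(\xi)\epsilon$ on $U$. Then w.p.1 every accumulation point $(x^*,\lambda^*)$ of Fritz John pairs with $x^*\in U$ satisfies $F^j(x^*)\le0$ and $\lambda_j^*F^j(x^*)=0$ for $j\ge1$, and*

$$0\in\partial\Big(\sum_{j=0}^J\lambda_j^*F^j\Big)(x^*)+\mathcal N_{\mathcal X}(x^*).$$

*Proof* On a closed ball in $U$ and for large $N$, the function $\hat F_N^j$ differs from the plain sample average of $f^j$ by at most $(\epsilon_N+\delta_N)N^{-1}\sum_i\kappa(\xi^i)$. The plain averages are w.p.1 equi-Lipschitz there, so by the strong law $\hat F_N^j\to F^j$ uniformly on the ball. This gives feasibility and complementarity.

Put $\mathcal L:=\sum_j\lambda_j^*F^j$. By Theorem 4.1(i) and the bound $\|\nabla (F^j)_{\delta_N}\|\le\mathbb E\kappa$, along the convergent subsequence

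$$\sum_{j=0}^J\lambda_{N,j}\nabla\hat F_N^j(x_N)-\nabla\mathcal L_{\delta_N}(x_N)\to0.$$

The argument for Theorem 4.1(ii), applied to $\mathcal L$, finishes the proof. □

## References

1. Alexander, S., Coleman, T.F., Li, Y.: Minimizing CVaR and VaR for a portfolio of derivatives. J. Bank. Finance **30**, 583–605 (2006)
2. Borwein, J.M., Moors, W.B.: Essentially smooth Lipschitz functions. J. Funct. Anal. **149**, 305–351 (1997)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
4. Burke, J.V., Chen, X., Sun, H.: The subdifferential of measurable composite max integrands and smoothing approximation. Math. Program. **181**, 229–264 (2020)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Davis, D., Drusvyatskiy, D.: Graphical convergence of subgradients in nonconvex optimization and learning. Math. Oper. Res. **47**, 209–231 (2022)
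7. Ermoliev, Y.M., Norkin, V.I.: Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. Cybern. Syst. Anal. **34**, 196–215 (1998)
8. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
9. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
10. Kornowski, G., Liu, D., Talwar, K.: Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880 (2024)
11. Le, T.: Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035 (2026)
12. Lin, T., Zheng, Z., Jordan, M.I.: Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. arXiv:2209.05045 (2022)
13. Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. Ann. Stat. **46**, 2747–2774 (2018)
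14. Peng, J.: A smoothing function and its applications. In: Fukushima, M., Qi, L. (eds.) Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 293–316. Kluwer, Dordrecht (1998)
15. Qi, Z., Cui, Y., Liu, Y., Pang, J.-S.: Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization. arXiv:1910.02488 (2019)
16. Ralph, D., Xu, H.: Implicit smoothing and its application to optimization with piecewise smooth equality constraints. J. Optim. Theory Appl. **124**, 673–699 (2005)
17. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk **2**, 21–41 (2000)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Ruan, F.: On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289 (2024)
20. Shapiro, A., Xu, H.: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. **325**, 1390–1399 (2007)
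21. Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)
22. Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)
23. Xu, H., Zhang, D.: Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications. Math. Program. **119**, 371–401 (2009)
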